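\documentclass{article}
\usepackage{times,amsmath,amssymb,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\noindent\textbf{Proof: }}{\hfill$\Box$\medskip}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}

\title{The Oracle Complexity of $\ell_1/\ell_q$ Norm Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $\ell_1/\ell_q$ norm is a standard tool for selecting groups of variables. Liu and Ye minimize a smooth convex loss plus this norm at the rate $O(1/k^2)$ for every $q\ge1$. We determine how far this rate can be improved. For nonnegative losses, we prove lower and upper bounds on the number of gradient queries needed by a deterministic method. They match, up to factors that depend on $q$ alone, for every $q\in[1,\infty]$, every group size $n$ and every small accuracy $\eps$. The answer changes abruptly at $q=2$. Let $\kappa=L\,l(0)/\lambda^2$, where $L$ is the smoothness constant of the loss $l$ and $\lambda$ is the regularization parameter. As $\eps\to0$, the complexity has order $\kappa\log(1/\eps)$ for $q\le2$, whatever the number and size of the groups, and order $n^{2-2/q}\kappa\log(1/\eps)$ for $q>2$. Among guarantees that do not depend on the dimension, the rate $O(1/k^2)$ is optimal exactly when $q>2$.
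\end{abstract}

\section{Introduction}

In multi-task learning and in grouped regression, variables should enter or leave a model in blocks. A common way to achieve this~\cite{YL06,ZRY09} is to solve
\begin{equation}\label{eq:problem}
\min_{x\in\R^{sn}} f(x)\equiv l(x)+\lambda\varpi(x),\qquad \varpi(x)=\sum_{i=1}^s\|x_i\|_q,
\end{equation}
where $l$ is a smooth convex loss, $\lambda>0$, and $x$ consists of $s$ groups $x_i\in\R^n$.

Liu and Ye~\cite{LY10} showed how to compute the proximal map of $\varpi$ for every $q$. Inserting it into the accelerated gradient method~\cite{BT09}, they obtained the algorithm GLEP$_{1q}$, whose error after $k$ iterations is $O(L\|x^*\|_2^2/k^2)$. They describe this rate as optimal, and they report similar running times for different $q$. The classical lower bound behind the word ``optimal'', however, concerns problems with no regularizer. It leaves open whether a method can profit from the term $\lambda\varpi$, and whether some values of $q$ are harder than others.

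\subsection{First-Order Methods for (\ref{eq:problem})}

We consider the convex losses that satisfy
\[
\|\nabla l(x)-\nabla l(y)\|_2\le L\|x-y\|_2,\qquad l\ge0,\qquad l(0)\le F .
\]
These include the least squares and logistic losses. We assume no strong convexity and no condition on a design matrix.

A method knows $q,s,n,L,F,\lambda$. It adaptively and deterministically queries points $y$, receives $l(y)$ and $\nabla l(y)$, and must output $x$ with $f(x)-\min f\le\eps F$. All other computation is free, including the proximal map of $\varpi$. Rescaling $x$ by $F/\lambda$ and $f$ by $F$, we assume from now on that
\[
F=\lambda=1,\qquad L=\kappa,
\]
where $\kappa$ is the original value of $LF/\lambda^2$. Let $N=N_q(\kappa,n,\eps)$ be the least number of queries that suffices for every $s$ and every such loss.

\subsection{Main Contributions}

Put
\[
\nu=n^{\max\{0,\,1-2/q\}},\quad \kappa_n=\nu\kappa,\quad A=\kappa_n\eps^{2/q-1},\quad
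\Lambda(t)=\kappa_n\log\Big(1+\frac{t^{1/3}}{\kappa_n}\Big).
\]
The function $\Lambda(t)$ grows like $t^{1/3}$ until it reaches $\kappa_n$, and logarithmically afterwards. Theorems~\ref{thm:lower} and~\ref{thm:upper} show that $N$ has the same order as
\begin{equation}\label{eq:main}
N^*=\Lambda\Big(\frac{\kappa_n}{\eps}\Big)+
\begin{cases}
\min\big\{\kappa^{\frac q{q+2}},\,(n^{2-2/q}\kappa)^{1/3}\big\}\log\frac1\eps, & 1\le q\le2,\\[4pt]
\min\big\{\sqrt A,\ n\Lambda(A/n^2)\big\}, & 2<q\le\infty .
\end{cases}
\end{equation}
No logarithmic factor is lost. The first term is the cost of finding the norms of the groups, and the second is the cost of finding their directions. There are two main consequences.

(1) For $q\le2$, the rate $O(1/k^2)$ can be replaced by $O(e^{-ck/\kappa})$, uniformly in $s$ and $n$. The order of this exponent is the best possible.

(2) For $q>2$, each further digit of accuracy eventually costs $\Theta(n^{2-2/q}\kappa)$ queries. This cost jumps by a factor of order $n$ as $q$ passes $2$ (Remark~\ref{rem:jump}). A gap of this kind already occurs for least squares (Remark~\ref{rem:ls}). If $n$ is unrestricted, the guarantee of GLEP$_{1q}$ is optimal (Corollary~\ref{cor:glep}).

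The upper bound counts queries only. Its purpose is to show that the lower bound is sharp, and we do not claim that the method attaining it is practical.

\subsection{Related Work}

$\ell_1/\ell_q$-Regularization: The closest antecedent of the threshold $q=2$ is due to Zhou, Zhang and So~\cite{ZZS15}. For strongly convex functions composed with linear maps, they showed that an error bound holds for $q\in[1,2]\cup\{\infty\}$ and can fail for $2<q<\infty$. The error bound gives linear convergence with constants that depend on the instance. Its failure gives no lower bound for general methods, and the case $q=\infty$, which is easy in their sense, is the hardest in~\eqref{eq:main}. Diakonikolas and Guzm\'an~\cite{DG21} obtained nearly tight bounds for uniformly convex regularizers. A norm is linear along rays, so it is not of this type.

Optimization over $\ell_q$ Balls: For $1\le q<2$, a function that is smooth in the Euclidean norm can be minimized over the $\ell_q$ ball at the rate $k^{-1-2/q}$, up to logarithms, and this exponent is optimal. See Mart\'inez-Rubio, Bullins, Guzm\'an and Molina~\cite{MBGM26}, who build on~\cite{MG26}, as well as Loginov et al.~\cite{L26} and, for quadratics and $q=1$, Ouyang~\cite{O26}. The cube root in $\Lambda$ corresponds to their rate for $q=1$. We take from~\cite{MG26,MBGM26} the plan of running a level method~\cite{LNN95,Lan15} with centers that cannot be cut off often. A bound that uses only a ball containing $x^*$ is polynomial in $1/\eps$ in high dimension, and is $k^{-2}$ at $q=2$. We go further by using the curvature of the penalty.

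Techniques: Our resisting oracle combines the nested cubes of Nemirovski and Yudin~\cite{NY83} with smoothing in the manner of Guzm\'an and Nemirovski~\cite{GN15}. Our centers come from a modification of the Wills functional~\cite{H75}, and their analysis is modeled on Gr\"unbaum's inequality~\cite{G60}. Lemma~\ref{lem:screen} is a safe screening rule of a known type~\cite{WLY13,NFGS17}.

\subsection{Notation}

We write $\bar q$ for the conjugate exponent, $q_-=\min\{q,2\}$, $q_+=\max\{q,2\}$, and $1/\infty=0$. The vector of ones is $\mathbf 1$. The constants $c,C$ and those hidden in $\lesssim,\gtrsim,\asymp$ depend on $q$ at most. Throughout, $n\ge2$, $\kappa\ge\kappa_0$ and $\eps\le\eps_0$, for a large constant $\kappa_0$ and a small constant $\eps_0$. In Sections~\ref{s:oracle} and~\ref{s:centers}, the subscript $i$ denotes a coordinate. Elsewhere it denotes a group.

\section{The Lower Bound}

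We first build a smooth function on $\R^d$ for which each digit of accuracy costs $\Omega(d)$ queries. We then place it along subspaces on which $\varpi$ is nearly affine.

\subsection{A Smooth Resisting Oracle}\label{s:oracle}

For a finite convex function $P$ and $M>0$, let
\[
P^M(y)=\min_w P(w)+\tfrac M2\|w-y\|_2^2,
\]
and let $\prox_P(y)$ be the minimizer. Recall that $\prox_P$ is nonexpansive and $P^M$ is convex. The gradient $\nabla P^M(y)=M(y-\prox_P(y))$ is $M$-Lipschitz and belongs to $\partial P(\prox_P(y))$.

\begin{lemma}\label{lem:oracle}
Let $d,J\ge1$ be integers, $b,\Gamma>0$, and $M=16d\Gamma/b^2$. Let $D:\R^d\to[0,\infty)$ be convex with $D(0)=0$. Suppose that $D$ has a $\mu$-Lipschitz gradient on $[-3b,3b]^d$, where $\mu db^2\le\Gamma/100$. For every deterministic method that makes fewer than $dJ$ queries, there is a convex $g\ge0$ with $M$-Lipschitz gradient such that
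\begin{equation}\label{eq:growth}
\Gamma(\|x\|_\infty/b-1)\le g(x)\le\Gamma(\|x\|_\infty/b+2)\quad\text{for all }x,
\end{equation}
and the output $y$ of the method on $g$ satisfies
\[
(g+D)(y)\ge\min_{\|x\|_\infty\le3b}(g+D)(x)+2^{-10J}\Gamma .
\]
\end{lemma}

\begin{proof}
Put $\omega=D^M$. If $\|w\|_\infty\le2b$, then
\[
\|w-\prox_D(w)\|_2\le\|\nabla D(w)\|_2/M\le2\mu b\sqrt d/M\le b .
\]
Hence $\prox_D(w)\in[-3b,3b]^d$, and $\nabla\omega=\nabla D\circ\prox_D$ is $\mu$-Lipschitz on $[-2b,2b]^d$.

\emph{Construction.} Count the output as the last query, and pad so that there are exactly $dJ$ queries. Divide them into stages $j=0,\dots,J-1$ of $d$ queries each. Set
\[
b_j=32^{-j}b,\qquad G_j=32^{-j}\Gamma/b,\qquad \Gamma_j=G_jb_j,
\]
so that $G_j^2/M=\Gamma_j/(16d)$ and $\mu db_j\le G_j/100$. Stage $j$ has a center $c_j$ and an offset $v_j$, starting from $c_0=0$ and $v_0=2\Gamma$. Let $a_j$ be the affine function tangent to $\omega$ at $c_j$. Note that $a_0=0$.

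We maintain the maximum of a growing list of convex pieces. At the start of stage $j$, we add the \emph{wall}
\[
v_j+G_j(\|x-c_j\|_\infty-2b_j)-a_j(x).
\]
At the $t$-th query $y$ of the stage, the \emph{candidates} are
\[
v_j-\frac{t\Gamma_j}{4d}\pm G_j(x-c_j)_i-a_j(x),
\]
where $i$ runs over the coordinates not yet used in this stage. Let $w^+$ be the proximal point of $y$ for the maximum of the current pieces and all candidates. Add to the list one candidate that is largest at $w^+$, with coordinate $i_t$ and sign $\sigma_t$. Let $p$ be the maximum of the new list, and answer with $p^M(y)$ and $\nabla p^M(y)$. At the end of the stage, set
\[
c_{j+1}=c_j-b_j\sum_{t}\sigma_te_{i_t},\qquad v_{j+1}=v_j-\tfrac34\Gamma_j .
\]
Finally, let $P$ be the maximum of all pieces, and let $g=P^M$.

\emph{Consistency.} Fix a query as above, and put $w=\prox_p(y)$. We claim that no later piece exceeds $p(w)$ at $w$. Since $P\ge p$, this gives $\prox_P(y)=w$, so the answer is correct for $g$.

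The vector $M(y-w^+)$ is a convex combination of subgradients of the pieces and candidates active at $w^+$. Replacing each active candidate by the chosen one changes this vector by at most $2G_j$ and gives an element of $\partial p(w^+)$. Thus $w^+=\prox_p(y')$ for some $y'$ within $2G_j/M$ of $y$, and so $\|w-w^+\|_2\le2G_j/M$. By the choice of $(i_t,\sigma_t)$, a later piece of the same stage exceeds the chosen one at $w$ by at most $-\Gamma_j/(4d)+4G_j^2/M=0$.

Write $r(x)=\|x-c_j\|_\infty/b_j$. Since $\sigma_t(w^+-c_j)_{i_t}\ge0$ and $2G_j^2/M\le\Gamma_j/8$, the chosen piece and the wall give
\begin{equation}\label{eq:now}
p(w)+a_j(w)\ge v_j+\Gamma_j\max\{-\tfrac38,\ r(w)-2\}.
\end{equation}
Now let $k>j$. We have $\|c_k-c_j\|_\infty\le2b_j$ and $a_j(c_k)\le a_k(c_k)$, so
\[
a_j(x)-a_k(x)\le2\mu db_j\|x-c_k\|_\infty\le\tfrac1{50}G_j\|x-c_k\|_\infty .
\]
Every piece $\pi$ of stage $k$ is at most $v_k+G_k\|x-c_k\|_\infty-a_k(x)$. Since $\frac1{32}+\frac1{50}\le\frac1{16}$, we get
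\begin{equation}\label{eq:later}
\pi(x)+a_j(x)\le v_j+\Gamma_j\Big(\frac{r(x)+2}{16}-\frac34\Big)\le v_j+\Gamma_j\max\{-\tfrac12,\ r(x)-2\}.
\end{equation}
Together, \eqref{eq:now} and~\eqref{eq:later} prove the claim.

\emph{Growth.} The first wall is $G_0\|x\|_\infty$. Hence $g\ge0$ and $g(x)\ge G_0\|x\|_\infty-G_0^2/(2M)$, which gives the lower bound in~\eqref{eq:growth}. The upper bound follows from $g\le P$ and~\eqref{eq:later} with $j=0$.

\emph{Error.} For the last query, \eqref{eq:now} and $\omega\ge a_{J-1}$ yield
\[
(g+D)(y)\ge P(w)+\omega(w)\ge v_{J-1}-\tfrac38\Gamma_{J-1}=v_J+\tfrac38\Gamma_{J-1}.
\]
On the other hand, every piece $\pi$ of stage $j$ has $\pi+a_j\le v_j-\Gamma_j$ at $c_{j+1}$. Also $\|c_J-c_{j+1}\|_\infty\le b_j/31$ and $\omega(c_J)-a_j(c_J)\le2\mu db_j^2\le\Gamma_j/50$. Therefore
\[
\pi(c_J)+\omega(c_J)\le v_j-0.9\,\Gamma_j\le v_J .
\]
The point $x=\prox_D(c_J)\in[-3b,3b]^d$ thus has $(g+D)(x)\le P(c_J)+\omega(c_J)\le v_J$. It remains to note that $\frac38\Gamma_{J-1}\ge2^{-10J}\Gamma$.
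\end{proof}

\subsection{Embedding the Hard Function in (\ref{eq:problem})}

A nonnegative loss can cancel the linear part of $\varpi$ near a point $\hat x$. The next lemma records what is needed for this.

\begin{lemma}\label{lem:embed}
Let $d,b,\Gamma,D$ be as in Lemma~\ref{lem:oracle}. Let $\hat x,u\in\R^{sn}$, and let $E$ be a matrix with $d$ orthonormal columns in $\R^{sn}$. Suppose that
\begin{enumerate}
\item[(i)] $4\|u\|_2^2\le\kappa$, \ $32d\Gamma\le\kappa b^2$, and $\Gamma(2+\|E^{\rm T}\hat x\|_\infty/b)\le\frac12$;
\item[(ii)] $\varpi(x)-\ip ux\ge D(E^{\rm T}(x-\hat x))$ for all $x$;
\item[(iii)] $\varpi(x)\le\frac14$ and $\varpi(x)-\ip ux\le D(z)+\eps$ whenever $x=\hat x+Ez$ and $\|z\|_\infty\le3b$.
\end{enumerate}
If $\Gamma\ge2^{12}\eps$, then $N\ge\frac d{24}\log_2(\Gamma/\eps)$.
\end{lemma}

\begin{proof}
Let $h(t)=\frac12-t$ for $t\le\frac14$, and $h(t)=\max\{0,\frac34-t\}^2$ otherwise. This function is convex and nonnegative, $h'$ is $2$-Lipschitz, and $h(t)\ge\frac12-t$. For $g$ as in Lemma~\ref{lem:oracle}, condition (i) shows that
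\[
l(x)=h(\ip ux)+g(E^{\rm T}(x-\hat x))
\]
is an admissible loss. A query to $l$ is answered by one query to $g$. By (ii), $f(x)\ge\frac12+(g+D)(E^{\rm T}(x-\hat x))$ for all $x$. At the points in (iii), we have $\ip ux\le\varpi(x)\le\frac14$, and so $f(x)\le\frac12+(g+D)(z)+\eps$.

Take $J=\lfloor\frac1{10}\log_2\frac\Gamma{4\eps}\rfloor\ge1$. By Lemma~\ref{lem:oracle}, a method with fewer than $dJ$ queries has error at least $2^{-10J}\Gamma-\eps>\eps$ on some such loss.
\end{proof}

\begin{theorem}\label{thm:lower}
For every $q\in[1,\infty]$, we have $N\gtrsim N^*$.
\end{theorem}

\begin{proof}
We apply Lemma~\ref{lem:embed} to three families of instances. In each of them, $\|E^{\rm T}\hat x\|_\infty\le4b$ and $\Gamma=\min\{\frac1{12},\frac{\kappa b^2}{32d}\}$, so only the first inequality of (i) needs to be checked.

The following choice of $s$ will be used twice. Suppose that $\kappa b^2/d\gtrsim\eps t/s^3$, where $C_1\le t\le\kappa_n/\eps$. Take $s=\lfloor c\min\{\kappa_n,t^{1/3}\}\rfloor$. If $c$ is small and $C_1$ is large, then
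\begin{equation}\label{eq:choice}
1\le s\le\frac{\kappa_n}{16},\qquad \frac\Gamma\eps\ge2^{12}\max\Big\{1,\frac t{\kappa_n^3}\Big\},\qquad s\log\frac\Gamma\eps\gtrsim\Lambda(t).
\end{equation}

\emph{Norms of the groups, for all $q$.} Let $\theta=e_1\in\R^n$ if $q\le2$, and $\theta=n^{-1/q}\mathbf 1$ if $q>2$. Then $\|\theta\|_q=\|\theta/\nu\|_{\bar q}=1$ and $\|\theta\|_2^2=\nu$. Let $d=s$, and let the $i$-th column of $E$ be $\theta/\sqrt\nu$, placed in group $i$. Set
\[
u_i=\theta/\nu,\qquad b=\sqrt\nu/(28s),\qquad \hat x=4bE\mathbf 1,\qquad D=0 .
\]
Condition (ii) is H\"older's inequality. At the points in (iii), $\varpi(x)=\ip ux\le\frac14$. Moreover, $\|u\|_2^2=s/\nu$ and $\kappa b^2/d\asymp\kappa_n/s^3$. Now \eqref{eq:choice} with $t=\kappa_n/\eps$ gives $N\gtrsim\Lambda(\kappa_n/\eps)$.

\emph{Directions, for $q\le2$.} Let $E$ select $m\le n$ coordinates in each group, so that $d=sm$. Set
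\[
b=\frac1{1200\,s\,m^{1/q}},\qquad \hat x=4bE\mathbf 1,\qquad u=m^{1/q-1}E\mathbf 1,
\]
and $D(z)=\varpi(\hat x+Ez)-\ip u{\hat x+Ez}$. Then $D\ge0=D(0)$, and (iii) holds. Condition (ii) holds because deleting coordinates does not increase $\varpi$. On $[b,7b]^m$, the Hessian of $\|x\|_q$ is at most
\[
(q-1)\|x\|_q^{1-q}\,{\rm diag}(x^{q-2})\preceq\mu I,\qquad \mu=m^{1/q-1}/b,
\]
and $\mu db^2=1/1200$. If $s^3m^{1+2/q}\le c\kappa$ for a small $c$, then $\Gamma=\frac1{12}$ and $\|u\|_2^2=sm^{2/q-1}\le\kappa/4$. Hence $N\gtrsim sm\log(1/\eps)$. Take
\[
m=\min\{n,\lfloor(c\kappa)^{q/(q+2)}\rfloor\},\qquad s=\lfloor(c\kappa/m^{1+2/q})^{1/3}\rfloor .
\]
Then $sm\asymp(m^{2-2/q}\kappa)^{1/3}$, which has the order of the minimum in~\eqref{eq:main}.

\emph{Directions, for $q>2$.} Let $1\le m\le n/2$. In each group, choose $2m$ disjoint blocks of $n_0=\lfloor n/(2m)\rfloor$ coordinates, and put $n'=mn_0\ge n/4$. On the first $m$ blocks of each group, let the entries of $\hat x$ be $\beta=(n')^{-1/q}/(8s)$ and those of $u$ be $(n')^{1/q-1}$. Both vectors vanish elsewhere. The columns of $E$ are the normalized indicators of the remaining $d=sm$ blocks. Set
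\[
D=0,\qquad b=\tfrac13\sqrt{n_0}\,\beta\,\eps^{1/q}.
\]
Again (ii) is H\"older's inequality. At the points in (iii), $\ip ux=\frac18$ and $\varpi(x)\le\frac18(1+\eps)^{1/q}$, so (iii) holds. Furthermore,
\[
\|u\|_2^2\le\frac{4s}\nu,\qquad \frac{\kappa b^2}d\asymp\frac{\eps A}{m^2s^3}.
\]
If $A\ge C_1n^2$, take $m=\lfloor n/2\rfloor$ and apply~\eqref{eq:choice} with $t=A/n^2$. This gives $N\gtrsim n\Lambda(A/n^2)$. Otherwise, take $s=1$ and $m=\lfloor c\sqrt A\rfloor$, with $c$ so small that $m\le n/2$ and $\Gamma\ge2^{12}\eps$. Since $A\ge\kappa_0$, we have $m\ge1$, and so $N\gtrsim\sqrt A$.
\end{proof}

\section{A Matching Level Method}

In this section we allow $n=1$ and assume $q>1$. The case $q=1$ is the case $q=2$, $n=1$, and \eqref{eq:main} gives the same value for both.

The method maintains a model $\hat f=\hat l+\varpi\le f$, where $\hat l$ is the maximum of $0$ and some tangents of $l$. It also maintains a subspace $V$, spanned by groups, that contains the minimizers of $f$. Thus $\min_V\hat f\le\min f\le1$.

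\subsection{Properties of the Level Sets}

The key fact is that a low level set of the model lies close to an $\ell_1$ ball with one axis in each group. The method can read these axes off the model.

\begin{lemma}\label{lem:shape}
Let $0<\Delta\le1$. There are linear maps $U$ and $\Theta$, determined by $\hat f$ and $V$, with the following properties. The vector $Ux$ has one coordinate for each group of $V$. The $i$-th group of $\Theta a$ is $a_i$ times a vector of Euclidean norm at most $1$. Put $e(x)=x-\Theta Ux$. If $x\in V$ and $\hat f(x)\le\min_V\hat f+\Delta$, then
\[
\|Ux\|_1\le2\sqrt\nu,\qquad \big|(Ux)_i-\sqrt\nu\|x_i\|_q\big|\le2\sqrt\nu\Delta,\qquad \varpi(e(x))\lesssim\Delta^{1/q_+}.
\]
\end{lemma}

\begin{proof}
We work in $V$. At a minimizer $\bar x$ of $\hat f$, there is $u\in\partial\varpi(\bar x)$ with $-u\in\partial\hat l(\bar x)$. Then $\|u_i\|_{\bar q}\le1$ and $\ip u{\bar x}=\varpi(\bar x)$, so
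\[
\varpi(x)-\ip ux\le\hat f(x)-\hat f(\bar x)\le\Delta .
\]
Let $\hat u_i=u_i/\|u_i\|_{\bar q}$, or any vector of $\ell_{\bar q}$ norm $1$ if $u_i=0$. Choose $\theta_i$ with $\|\theta_i\|_q=\ip{\hat u_i}{\theta_i}=1$, and note that $\|\theta_i\|_2\le\sqrt\nu$. Define $(Ux)_i=\sqrt\nu\ip{\hat u_i}{x_i}$ and $(\Theta a)_i=a_i\theta_i/\sqrt\nu$.

The first bound follows from $\varpi(x)\le\hat f(x)\le2$. Put $\delta_i=\|x_i\|_q-\ip{\hat u_i}{x_i}\ge0$. For either sign of $\ip{\hat u_i}{x_i}$, we have $\delta_i\le2(\|x_i\|_q-\ip{u_i}{x_i})$. Thus $\sum_i\delta_i\le2\Delta$, which gives the second bound.

For $q=\infty$, the third bound follows from $\varpi(e(x))\le2\varpi(x)$. For $1<q<\infty$, unit vectors of $\ell_q$ satisfy $\|(y+\theta)/2\|_q\le1-c\|y-\theta\|_q^{q_+}$, by the inequalities of Clarkson and Hanner (see~\cite{BCL94}). For $x_i\ne0$, take $y=x_i/\|x_i\|_q$ and $\theta=\theta_i$. Pairing with $\hat u_i$ shows that the left side is at least $1-\delta_i/(2\|x_i\|_q)$. Hence
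\[
\|e(x)_i\|_q\le2\big\|x_i-\|x_i\|_q\theta_i\big\|_q\lesssim\|x_i\|_q^{1-1/q_+}\delta_i^{1/q_+}.
\]
Sum over $i$ and apply H\"older's inequality.
\end{proof}

Once the error is small, all but $O(\kappa_n)$ groups can be discarded.

\begin{lemma}\label{lem:screen}
Suppose that $f(x)\le1$ and $f(x)-\min f\le1/(8\kappa_n)$. At most $8\kappa_n$ groups satisfy $\|\nabla_il(x)\|_2\ge1/(2\sqrt\nu)$, and every minimizer $x^*$ is supported on them.
\end{lemma}

\begin{proof}
Since $l\ge0$, we have $\|\nabla l(x)\|_2^2\le2\kappa l(x)\le2\kappa$, which gives the count. Since $-\nabla l(x^*)\in\partial\varpi(x^*)$,
\[
\tfrac1{2\kappa}\|\nabla l(x)-\nabla l(x^*)\|_2^2\le l(x)-l(x^*)-\ip{\nabla l(x^*)}{x-x^*}\le f(x)-f(x^*).
\]
The two gradients therefore differ by at most $1/(2\sqrt\nu)$. If $x_i^*\ne0$, then $\|\nabla_il(x^*)\|_{\bar q}=1$, and so $\|\nabla_il(x^*)\|_2\ge1/\sqrt\nu$.
\end{proof}

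\subsection{Choosing the Centers}\label{s:centers}

For a nonempty bounded set $Q\subset\R^d$, let $H(Q)$ be the logarithm of the least number of translates of $[0,1]^d$ that cover $Q$. We use the elementary bounds
\begin{equation}\label{eq:cover}
\begin{gathered}
H(Q+Q')\le H(Q)+H(Q')+d,\qquad H(tQ)\le H(Q)+d\log\lceil t\rceil,\\
H(\{x:\|x\|_1\le t\})\le d\log(6+6t/d).
\end{gathered}
\end{equation}

\begin{definition}[Auxiliary Functions $\varphi$ and $\Phi$]
Let $\varphi(t)=|t|-\log(1+|t|)$. Given a set $I$ of coordinates, let $\Phi(x)=\sum_{i\notin I}\varphi(x_i)$, and let $\Pi$ be the projection onto $\R^I$.
\end{definition}

We have $\varphi''(t)=(1+|t|)^{-2}$ and $\frac34|t|-1\le\varphi(t)\le\min\{|t|,t^2/2\}$. Also $\varphi(t)/t^2$ decreases on $(0,\infty)$, so $\sum_i\varphi(a_i)\ge\varphi(\|a\|_2)$.

\begin{lemma}\label{lem:center}
There is an absolute constant $\rho_0$ such that, for each dimension and each $I$, some rule $K\mapsto z(K)$ has the following property. For nonempty compact convex sets $K_0\supset\dots\supset K_k$, the number of $t<k$ with $\dist(z(K_t),K_{t+1})\ge\rho_0$ is at most an absolute constant times
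\[
|I|+\max_{K_0}\Phi+H(\Pi K_0)-H(\Pi K_k).
\]
Here $\dist$ is the Euclidean distance.
\end{lemma}

\begin{proof}
For a set of coordinates $S\supset I$ and $y\in\R^S$, define
\begin{gather*}
\Psi_S(x,y)=\tfrac12\|x_S-y\|_2^2+\Phi(x)+\sum_{i\in S\setminus I}\varphi(x_i),\\
Z_S(K)=(2\pi)^{-|S|/2}\int_{\R^S}\exp\big(-\min_{x\in K}\Psi_S(x,y)\big)\,dy,\qquad Z(K)=\min_SZ_S(K).
\end{gather*}
For $S=\emptyset$ there is no integration. The potential $Z$ is monotone under inclusion.

Let $W(Q)=(2\pi)^{-|I|/2}\int_{\R^I}e^{-\dist(y,Q)^2/2}dy$. Then
\[
e^{-2\max_K\Phi}\,W(\Pi K)\le Z(K)\le W(\Pi K).
\]
For the upper bound, take $S=I$. For the lower bound, choose $x\in K$ with $x_I$ nearest to $y_I$, and integrate over $y_{S\setminus I}$. Moreover, $|\log W(Q)-H(Q)|\le C|I|$. Indeed, $W$ is subadditive over a cover by unit cubes. Conversely, a maximal $\frac12$-separated subset of $Q$ in $\ell_\infty$ gives at least $e^{H(Q)}$ disjoint cubes of side $\frac12$ on which $\dist(y,Q)^2\le|I|/16$.

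It therefore suffices to define $z(K)$ so that $Z(K')\le\frac34Z(K)$ for every compact convex $K'\subset K$ at distance at least $\rho_0$ from $z(K)$.

\emph{The center.} Fix a set $S$ that attains $Z(K)$. Let $Y$ have density proportional to the integrand of $Z_S(K)$, and let $X$ be the unique minimizer of $\Psi_S(\cdot,Y)$ on $K$. Set $z=z(K)=\mathbb EX$. For closed convex $Q\subset K$, put
\begin{equation}\label{eq:chi}
\chi(Q)=\frac{Z_S(Q)}{Z_S(K)}=\mathbb E\max_{x\in Q}e^{\Psi_S(X,Y)-\Psi_S(x,Y)}\ \ge\ \mathbb P(X\in Q),
\end{equation}
with $\chi(\emptyset)=0$. Marginals of log-concave functions are log-concave~\cite{P73}. Hence $t\mapsto\chi(K\cap\{\ip vx\le t\})$ is log-concave for every $v$.

Let $w_i=1$ for $i\in S$, and $w_i=1+|X_i|$ otherwise. For $x\in K$, the optimality of $X$ shows that $\Psi_S(x,Y)-\Psi_S(X,Y)$ is at least the sum of the Bregman divergences of the coordinate terms. For $i\notin S$, we have $\varphi''(X_i+t)\ge(w_i+|t|)^{-2}$. Integrating twice gives
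\begin{equation}\label{eq:gain}
\Psi_S(x,Y)-\Psi_S(X,Y)\ge\sum_i\varphi\Big(\frac{x_i-X_i}{w_i}\Big).
\end{equation}

\emph{The moments $\mathbb Ew_i^2$ are bounded.} Let $i\notin S$. The Bregman divergence in coordinate $i$ is at least $\varphi(x_i)-|x_i|+\log w_i-1$. For $x\in K$ and $y_i\in\R$, it follows that
\begin{align*}
\Psi_{S\cup\{i\}}(x,(Y,y_i))-\Psi_S(X,Y)&\ge2\varphi(x_i)-|x_i|+\tfrac12(x_i-y_i)^2+\log w_i-1\\
&\ge\tfrac12|y_i|+\log w_i-4 .
\end{align*}
By the minimality of $S$, we get $1\le Z_{S\cup\{i\}}(K)/Z_S(K)\le100\,\mathbb E[1/w_i]$. So the event $|X_i|\le200$ has probability at least $1/200$.

Let $\psi(t)=\chi(K\cap\{x_i\ge t\})$. The corresponding integrand in~\eqref{eq:chi} is nonincreasing in $t$. On the above event, it equals $1$ at $t=-200$, and by~\eqref{eq:gain} it is at most $\frac12$ at $t=1000$. Hence $0<\psi(-200)\le1$ and $\psi(1000)\le(1-\frac1{400})\psi(-200)$. Log-concavity now gives $\mathbb P(X_i\ge t)\le\psi(t)\le Ce^{-ct}$ for $t\ge0$, with absolute constants. The same holds for $-X_i$, so $\mathbb Ew_i^2\le C$.

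\emph{A deep cut reduces $Z$.} Choose a unit vector $v$ with $\ip v{x-z}\ge\rho_0$ on $K'$. Let $Q_t=K\cap\{\ip v{x-z}\le t\}$ and $\xi=\ip v{X-z}$. By~\eqref{eq:chi}, $\chi(Q_t)\ge\mathbb P(\xi\le t)$, so $\chi(Q_\xi)$ stochastically dominates a uniform variable on $[0,1]$. Since $\mathbb E\xi=0$, Jensen's inequality gives
\[
\log\chi(Q_0)\ge\mathbb E\log\chi(Q_\xi)\ge-1 .
\]
For each $Y$, the inequality $|\ip v{x-X}|\ge\rho_0/2$ holds on all of $K'$ or on all of $Q_0$. Put $\bar w^2=\sum_iv_i^2w_i^2$. On that set, the right side of~\eqref{eq:gain} is at least $\varphi(\rho_0/(2\bar w))$, by the Cauchy--Schwarz inequality. Therefore
\[
\chi(K')+\chi(Q_0)\le1+\mathbb E\,e^{-\varphi(\rho_0/(2\bar w))}.
\]
Since $\mathbb E\bar w^2\le C$, the right side is at most $1.1$ for a large absolute $\rho_0$. Then $Z(K')/Z(K)\le\chi(K')\le1.1-1/e<\frac34$.
\end{proof}

\subsection{Counting the Queries}

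Algorithm~\ref{alg} works in phases. The phase with parameter $\Delta$ starts with $f(x)-\min_V\hat f\le\Delta$ and reduces this gap to $3\Delta/4$. Put
\[
A_\Delta=\kappa_n\Delta^{2/q_+-1},\qquad
\tau_\Delta=\min\big\{(n^{2-2/q_-}A_\Delta)^{1/3},\ A_\Delta^{q_-/(q_-+2)}\big\}.
\]
At the start of a phase, we obtain $U,\Theta,e$ from Lemma~\ref{lem:shape}. We then choose a number $T\ge1$, a linear map $\Xi$ on $V$, and a set $I$ of its coordinates, as follows.
\begin{center}
\begin{tabular}{c|l|l|l|l}
Type & Range & $T$ & $\Xi x$ & $I$\\ \hline
1 & $\Delta>\kappa_n^{-2}$ & $(\kappa_n/\Delta)^{1/3}+\tau_\Delta$ & $(Ux,e(x))$ & none\\
2 & $\Delta\le\kappa_n^{-2}$, $\tau_\Delta\le n\kappa_n$ & $\kappa_n+\tau_\Delta$ & $(Ux,e(x))$ & those of $Ux$\\
3 & $\Delta\le\kappa_n^{-2}$, $\tau_\Delta>n\kappa_n$ & $n\kappa_n$ & $x$ & all
\end{tabular}
\end{center}
The map $\Xi$ has a left inverse $\Xi^-$ of norm at most $2$, namely $(a,e)\mapsto\Theta a+e$ or the identity.

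\begin{algorithm}
\caption{Level method for the $\ell_1/\ell_q$-regularized problem}\label{alg}
\begin{algorithmic}[1]
\STATE Set $x=0$, $\hat l=0$, $V=\R^{sn}$, and query $x$
\FOR{$\Delta=1,\frac34,(\frac34)^2,\dots$, as long as $\Delta>\eps$}
\STATE If $\Delta\le\kappa_n^{-2}$ for the first time, restrict $V$ to the groups given by Lemma~\ref{lem:screen}
\STATE Choose $T,\Xi,I$; set $\zeta=f(x)-\Delta/2$, $\rho=\sqrt{T\Delta/(4\kappa)}$, $\sigma=\rho/(2\rho_0)$
\WHILE{$f(x)-\min_V\hat f>3\Delta/4$}
\STATE Set $K=\{w\in V:\hat f(w)\le\zeta\}$ and $z=\sigma\,\Xi^-z(\Xi K/\sigma)$
\STATE Query $y=x+(z-x)/T$, and add the tangent at $y$ to $\hat l$
\IF{some $w\in V$ has $\hat f(w)\le\zeta$ and $\|w-z\|_2\le\rho$}
\STATE Replace $x$ by $x+(w-x)/T$, and query it \quad(descent step)
\ENDIF
\ENDWHILE
\ENDFOR
\STATE Output $x$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Algorithm~\ref{alg} returns a point with error at most $\eps$ after $O(N^*)$ queries. Hence $N\asymp N^*$ for every $q\in[1,\infty]$.
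\end{theorem}

\begin{proof}
The accuracy follows from the stopping rules, so we only count queries.

\emph{Descent steps.} At the start of each step of a phase,
\begin{equation}\label{eq:invariant}
\min_V\hat f<\zeta-\Delta/4,\qquad f(x)>\zeta+\Delta/4 .
\end{equation}
This follows from the loop condition, $\min_V\hat f\ge\zeta-\Delta/2$ and $f(x)\le\zeta+\Delta/2$. The last inequality persists because descent steps decrease $f$, as we now check. The new point $x^+$ is within $\rho/T$ of $y$. The sum of $\varpi$ and the tangent at $y$ is convex, and it is at most $f(x)$ at $x$ and at most $\zeta$ at $w$. Hence
\[
f(x^+)\le\Big(1-\frac1T\Big)f(x)+\frac\zeta T+\frac{\kappa\rho^2}{2T^2}\le f(x)-\frac\Delta{8T}.
\]
By~\eqref{eq:invariant}, a phase has at most $2T+1$ descent steps.

\emph{Other steps.} After any other step, the new set $K$ is empty or lies farther than $\rho$ from $z$. Unless the phase ends there, the step is thus counted by Lemma~\ref{lem:center}, applied to the nested sets $\Xi K/\sigma$.

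We claim that $|I|+\max\Phi\lesssim T$ on these sets. The bound on $|I|$ comes from Lemma~\ref{lem:screen}. Next, $\|e\|_1\le n^{1-1/q}\varpi(e)$ and $\|e\|_{q_-}\le\sqrt\nu\,\varpi(e)$, while $\varphi(t)\le\min\{|t|,|t|^{q_-}\}$. By Lemma~\ref{lem:shape} and $\sigma^2\asymp T\Delta/\kappa$, the contribution of $e(x)/\sigma$ to $\Phi$ in types 1 and 2 is
\[
\lesssim\min\big\{(n^{2-2/q_-}A_\Delta/T)^{1/2},\ (A_\Delta/T)^{q_-/2}\big\}\le T,
\]
since $T\ge\tau_\Delta$. In type 1, the contribution of $Ux/\sigma$ is at most $2\sqrt\nu/\sigma\lesssim\sqrt{\kappa_n/(T\Delta)}\le T$. This proves the claim.

Let $K_{\rm first}$ and $K_{\rm last}$ be the sets $K$ at the start of the first and last steps of a phase. The number of queries in the phase is
\begin{equation}\label{eq:phase}
\lesssim T+H(\Pi\Xi K_{\rm first}/\sigma)-H(\Pi\Xi K_{\rm last}/\sigma).
\end{equation}

\emph{The sum of $T$ over all phases is $O(N^*)$.} The terms $(\kappa_n/\Delta)^{1/3}$ of type 1 sum to $O(\min\{(\kappa_n/\eps)^{1/3},\kappa_n\})$. Type 2 occurs only if $\eps<\kappa_n^{-2}$, and then in $O(1+\log\frac1{\kappa_n^2\eps})$ phases. So the terms other than $\tau_\Delta$ in types 1 and 2 sum to $O(\Lambda(\kappa_n/\eps))$.

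If $q\le2$, then $\tau_\Delta$ equals the minimum in~\eqref{eq:main}, type 3 does not occur, and there are $O(\log\frac1\eps)$ phases.

If $q>2$, then $\tau_\Delta$ grows geometrically. It is at most $n\kappa_n$ in type 2, and also in type 1 because $\tau_\Delta^3\le n\kappa_n/\Delta$. Its sum over these phases is thus $O(\min\{\sqrt A,(nA)^{1/3},n\kappa_n\})$, which is $O(N^*)$. Type 3 requires $n^2\kappa_n^3<A_\Delta\le A$. If it occurs, it has $O(1+\log\frac A{n^2\kappa_n^3})$ phases. These contribute $O(n\Lambda(A/n^2))$, and in this range $n\Lambda(A/n^2)\le(nA)^{1/3}\le\sqrt A$.

\emph{The entropy terms telescope.} They vanish in type 1. Among the phases of type 2 that contain steps, take two successive ones, with indices $j<j'$, and mark the later one by primes. Do likewise for type 3. Let $\bar x$ minimize the model over $V$ at the start of the last step of phase $j$. That model is below $\zeta-\Delta/4$ at $\bar x$, and at most $\zeta+\Delta/2$ on $K'_{\rm first}$. By convexity,
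\[
K'_{\rm first}\subset\bar x+3(K_{\rm last}-\bar x).
\]
In type 2, the points of $K'_{\rm first}$ satisfy the hypothesis of Lemma~\ref{lem:shape} for both phases. Hence $\|U'x-Ux\|_\infty\le4\sqrt\nu\Delta\lesssim\sigma$ there. In both types, $\sigma/\sigma'\le(4/3)^{(j'-j)/2}$. So~\eqref{eq:cover} gives
\[
H(\Pi\Xi'K'_{\rm first}/\sigma')\le H(\Pi\Xi K_{\rm last}/\sigma)+C|I|(j'-j).
\]
Since $|I|\lesssim T$, these additive losses sum to $O(N^*)$.

It remains to bound the first entropy of each type. In both types, $\|Ux\|_1/\sigma\lesssim\eps^{-1/2}$ on $K$. Thus
\[
H(UK/\sigma)\lesssim\kappa_n\log\big(6+\eps^{-1/2}/\kappa_n\big)\lesssim\Lambda(\kappa_n/\eps),
\]
which settles type 2. In type 3, we have $K\subset\Theta UK+e(K)$. The map $\Theta$ sends a unit cube into a unit cube, so $H(\Theta UK/\sigma)\le H(UK/\sigma)$. Also $\|e(x)\|_1/\sigma\lesssim\sqrt{A/\kappa_n}$ on $K$, and $\dim V\le8n\kappa_n$. By~\eqref{eq:cover},
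\[
H(K/\sigma)\lesssim\Lambda(\kappa_n/\eps)+n\kappa_n\log\Big(6+\sqrt{A/(n^2\kappa_n^3)}\Big)\lesssim N^*.
\]
Summing~\eqref{eq:phase} over the phases completes the proof.
\end{proof}

\section{Comparison with GLEP$_{1q}$}

For $q\le2$, Theorem~\ref{thm:upper} gives $N\lesssim\kappa\log(1/\eps)$ in every dimension, so the rate $O(1/k^2)$ is far from optimal. For $q>2$, no dimension-free improvement is possible.

\begin{corollary}\label{cor:glep}
Let $q>2$, $R>0$ and $k\ge1$, and let $n$ be large in terms of $q,\kappa,R,k$. Every deterministic method with $k$ queries has error at least $c\min\{1,\kappa R^2/k^2\}$ on some instance with one group and a minimizer of Euclidean norm at most $R$.
\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:oracle} with $d=k+1$, $J=1$, $D=0$, $b=R/(3\sqrt d)$ and $\Gamma=\min\{\frac12,\frac{\kappa b^2}{16d}\}$. Let the columns of $E$ be the normalized indicators of $d$ disjoint blocks of size $n_0=\lfloor n/d\rfloor$. The loss $l(x)=g(E^{\rm T}x)$ is admissible. For $\|z\|_\infty\le3b$ and large $n$, we have $\|Ez\|_q\le n_0^{1/q-1/2}R\le2^{-11}\Gamma$. The error is therefore at least $2^{-11}\Gamma$. Since $\|EE^{\rm T}x\|_q\le\|x\|_q$, some minimizer has the form $Ez$. It satisfies $g(z)\le f(0)\le2\Gamma$, so $\|z\|_\infty\le3b$ by~\eqref{eq:growth}, and $\|Ez\|_2\le R$.
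\end{proof}

The next two remarks use the third family in the proof of Theorem~\ref{thm:lower}, with $m=\lfloor n/2\rfloor$ and $s=\lfloor\kappa_n/16\rfloor$.

\begin{remark}\label{rem:jump}\rm
The jump at $q=2$ is not an artifact of constants that depend on $q$. Add to $E$ the $s$ columns $\hat x_i/\|\hat x_i\|_2$, and take $D(z)=\varpi(\hat x+Ez)-\ip u{\hat x+Ez}$. Condition (ii) of Lemma~\ref{lem:embed} holds, since $EE^{\rm T}$ fixes $u$ and $\hat x$ and does not increase $\varpi$. For $q>2$, the function $D$ is $C^2$ near $0$, and its Hessian at $0$ vanishes. With $\Gamma=\kappa b^2/(32d)$, the bound on $\mu$ and conditions (i) and (iii) therefore hold for a small $b$ that does not depend on $\eps$. Consequently, with absolute constants,
\[
\limsup_{\eps\to0}\frac{N_2}{\log(1/\eps)}\le C\kappa,\qquad
\liminf_{\eps\to0}\frac{N_q}{\log(1/\eps)}\ge c\,n^{2-2/q}\kappa\quad\text{for all }q>2 .
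\]
\end{remark}

\begin{remark}\label{rem:ls}\rm
The separation persists for least squares. For every deterministic method with at most $cd$ queries, there is a convex quadratic $g$ on $\R^d$ on which its error is at least $c\kappa R^2/d^2$. This quadratic has $\frac\kappa2$-Lipschitz gradient, minimum $0$, and a minimizer $z^*$ with $\|z^*\|_2\le R$~\cite{NY83}. For $\kappa R^2\le1$, the function
\[
l(x)=\tfrac12\big(\ip ux-\tfrac98\big)^2+g(E^{\rm T}x)
\]
is an admissible least squares loss. We have $f(x)\ge\frac58+g(E^{\rm T}x)$ for all $x$, whereas $f(\hat x+Ez^*)\le\frac58+(8s)^{q-1}R^q$. For $q=\infty$, the last term is absent once $R\le1/(8s)$. Take $R$ to be a large negative power of $n\kappa$. Then accuracy $(n\kappa)^{-C}$ requires $\Omega(n^{2-2/q}\kappa)$ queries for $q>2$. For $q\le2$, the same accuracy costs $O(\kappa\log(n\kappa))$ queries.
\end{remark}

\section{Conclusion}

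We have determined the deterministic first-order complexity of $\ell_1/\ell_q$ regularization with a smooth nonnegative loss. For $q\le2$, the curvature of the $\ell_q$ sphere controls the direction of each group, and at high accuracy only $O(\kappa)$ group norms remain to be found. For $q>2$, the sphere has points at which its curvature vanishes in many directions, and a method must pay for each of these directions.

Two questions remain open: whether the bound~\eqref{eq:main} can be attained with iterations about as cheap as those of GLEP$_{1q}$, and whether the lower bound holds for randomized methods.

\end{document}
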